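# The number of steps needed to realize the joint spectral radius of a fixed matrix paired with a rank-one matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Dai, Huang, Liu and Xiao, a pair $\{S_1,S_2\}$ of real $d\times d$ matrices with $\operatorname{rank}S_2=1$ attains its joint spectral radius at a finite word. We study how long the shortest such word can be when $S_1$ is a fixed rational matrix and $S_2$ runs over the rational rank-one matrices of height at most $H$. If $d\le6$, or if $S_1$ is diagonalizable, the length is at most a power of $H$. For an explicit $7\times7$ integer matrix $S_1$ and every large $H$, it can exceed
$$\exp\big(c(\log H)^{3/2}(\log\log H)^{-1/2}\big).$$
Hence $7$ is the least dimension in which a polynomial bound can fail. Assuming the Riemann hypothesis for the Hecke $L$-functions of $\mathbb Q(i)$, the length for the same $S_1$ can exceed $\exp(cH^{1/17})$, which is doubly exponential in the bit size of $S_2$. The same lower bounds hold for the index of the first negative term of solutions of a fixed linear recurrence of order $6$.

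## 1. Introduction

Let $\boldsymbol S=\{S_1,S_2\}\subset\mathbb R^{d\times d}$, and write $\rho(A)$ for the spectral radius of a matrix $A$. The fastest exponential growth of products of $S_1$ and $S_2$ is measured by the *joint spectral radius*
$$\rho(\boldsymbol S)=\lim_{n\to\infty}\ \max_{(i_1,\dots,i_n)\in\{1,2\}^n}\|S_{i_1}\cdots S_{i_n}\|^{1/n}.$$
By the Berger–Wang formula [3], it equals the supremum of $\rho(S_{i_1}\cdots S_{i_n})^{1/n}$ over all finite words. A word attaining this supremum is called *optimal*. Lagarias and Wang [9] conjectured that an optimal word always exists, and Bousch and Mairesse [4] disproved this.

Dai, Huang, Liu and Xiao [6] proved that an optimal word does exist if $S_2$ has rank one. Morris [12] and Liu and Xiao [10] extended this to finite sets with at most one member of rank greater than one. For such a pair, let $\ell(\boldsymbol S)$ be the least length of an optimal word.

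The dimension alone does not bound $\ell(\boldsymbol S)$. This is shown by a family in [9], later used by Ahmadi and Jungers [1], and by Examples 4 and 5 of [6]. A quantitative form of the theorem must therefore involve the entries.

The *height* of a rational matrix is the largest absolute value of a numerator or denominator of its entries. For $S_1\in\mathbb Q^{d\times d}$ and $H\ge2$, put
$$\Lambda(S_1,H)=\max\big\{\ell(\{S_1,S_2\}) : S_2\in\mathbb Q^{d\times d}\text{ has rank one and height at most }H\big\}.$$
Example 5 of [6] gives a $2\times2$ matrix for which $\Lambda(S_1,H)$ grows at least linearly. This suggests the following question.

**Problem 1.1.** Is $\Lambda(S_1,H)$ bounded by a polynomial in $H$, for every fixed $S_1\in\mathbb Q^{d\times d}$?

We show that the answer is yes exactly when $d\le6$. Put
$$\chi(\lambda)=(\lambda-5)^2(\lambda^2-6\lambda+25)^2 .$$
Below, GRH means the Riemann hypothesis for the $L$-functions of the Hecke characters $\Xi_k((z))=(z/\bar z)^{2k}$ of $\mathbb Q(i)$, for all $k\ge1$.

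**Theorem 1.2.** *Let $S_1$ be the $7\times7$ companion matrix of $(\lambda-6)\chi(\lambda)$. There is $c>0$ such that the following hold for all large $H$.*

1. *Unconditionally, $\Lambda(S_1,H)\ge\exp\big(c(\log H)^{3/2}(\log\log H)^{-1/2}\big)$.*
2. *Under GRH, $\Lambda(S_1,H)\ge\exp(cH^{1/17})$.*

Adding zero rows and columns gives the same bounds in every dimension $d\ge7$. In part 2, the number of digits of $\ell(\boldsymbol S)$ is exponential in the bit size of the pair.

**Theorem 1.3.** *Let $S_1\in\mathbb Q^{d\times d}$. If $d\le6$, or if $S_1$ is diagonalizable over $\mathbb C$, then there is $C=C(S_1)$ such that $\Lambda(S_1,H)\le H^C$ for all $H\ge2$.*

The closest earlier work concerns the positivity of linear recurrence sequences. Ouaknine and Worrell [13] proved positivity decidable up to order $5$. They also showed that deciding it at order $6$ would allow one to compute Diophantine approximation constants of certain transcendental numbers. Our sequence (2.1) is a phase-shifted version of theirs. Two recent preprints [15, 16] give computable bounds for the first negative term in every order, provided that the characteristic roots are simple. We know of no earlier superpolynomial lower bound in the height, either for the first negative term at fixed order or for $\ell(\boldsymbol S)$ for these pairs in fixed dimension.

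The reduction in [13] does not itself give such a bound. For $\theta=\pi^{-1}\arg(2+i)$ and small $r$, one expects $|n\theta-m|<r/n$ to have solutions, the first of them very large. But it is not known that there are any. We instead study $|n\theta-m-\varphi|<r/n$, where $\pi\varphi$ is the argument of a Gaussian integer. The existence of a late solution and the absence of early ones can then be certified by one trigonometric polynomial in $\varphi$. Its degree is huge, but the sum of the moduli of its coefficients is small, so it can be averaged over Gaussian integers much smaller than its degree.

The link between inhomogeneous approximation and the convergents of $\theta$ used here is the classical transference principle [5, Chapter V]. The proof of Theorem 1.3 is a quantitative form of the method of Ouaknine and Worrell [14], which combines Kronecker's theorem with lower bounds for sums of $S$-units.

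Section 2 proves Theorem 1.2, and Section 3 proves Theorem 1.3. Examples follow in Section 4, and Section 5 lists what remains open.

## 2. Long optimal words for a pair of $7\times7$ matrices

In this section $c$ and $C$ are positive absolute constants that may change from line to line. We write $e(x)=e^{2\pi ix}$, and $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. For a trigonometric polynomial $G(\varphi)=\sum_Q\widehat G(Q)e(Q\varphi)$, we put $|G|_1=\sum_Q|\widehat G(Q)|$. This norm is submultiplicative.

For an integer $R\ge1$ and a nonzero $z\in\mathbb Z[i]$, define integers $x_n,y_n,u_n$ by
$$x_n+iy_n=\bar z(2+i)^n,\qquad u_n=R(n+1)y_n^2-x_ny_n\qquad(n\ge0).\tag{2.1}$$
We have
$$2y_n^2=|z|^25^n-\operatorname{Re}\big(\bar z^2(3+4i)^n\big),\qquad 2x_ny_n=\operatorname{Im}\big(\bar z^2(3+4i)^n\big).$$
So $(u_n)$ satisfies the recurrence with characteristic polynomial $\chi$. Also,
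$$|u_n|\le2R|z|^2(n+1)5^n\le2R|z|^2\,6^{n+1}.\tag{2.2}$$
We will deduce Theorem 1.2 from the following result.

**Theorem 2.1.** *Let $M$ be a large integer and $R=100M$. There is a nonzero $z\in\mathbb Z[i]$ with*
$$\log|z|\le CM^{2/3}(\log M)^{1/3}$$
*such that $(u_n)$ has a negative term, but $u_n\ge0$ whenever $n+1<2^M$. Under GRH, one can take $|z|^2\le CM^{16}$.*

The proof uses three known results.

**Baker's theorem 2.2** (see [2, Theorem 3.1]). *Let $\vartheta\in\mathbb R^k$ be such that $e(\vartheta_1),\dots,e(\vartheta_k)$ are multiplicatively independent algebraic numbers. Then there is $\kappa\ge1$ such that $\langle\nu\cdot\vartheta\rangle\ge(2|\nu|)^{-\kappa}$ for all nonzero $\nu\in\mathbb Z^k$.*

**Vinogradov's estimate 2.3** ([8, Theorem 8.25], in the form given in [11]). *Let $X\ge2$, $F\ge X^4$ and $\alpha\ge1$ satisfy $(\log\alpha)(\log F)^2<10^{-3}(\log X)^3$. Let $f$ be a smooth real function on $[X,2X]$ such that*
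$$\alpha^{-j^3}F\le\frac{x^j}{j!}|f^{(j)}(x)|\le\alpha^{j^3}F\qquad\text{for }1\le j\le10\Big\lceil\frac{\log F}{\log X}\Big\rceil+1.$$
*Then*
$$\Big|\sum_{X<x\le2X}e(f(x))\Big|\le C\alpha X\exp\Big(-2^{-18}\frac{(\log X)^3}{(\log F)^2}\Big).$$

**Prime sums under GRH 2.4** (see [8, Theorem 5.15]). *Assume GRH. For $k\ge1$ and $X\ge2$, with $\mathfrak p$ running over the prime ideals of $\mathbb Z[i]$,*
$$\Big|\sum_{N\mathfrak p\le X}\Xi_k(\mathfrak p)\log N\mathfrak p\Big|\le CX^{1/2}\log^2(kX).$$

Put $\theta=\pi^{-1}\arg(2+i)$ and $\varphi(z)=\pi^{-1}\arg z\in\mathbb R/\mathbb Z$. The number $e(\theta)=(3+4i)/5$ is not an algebraic integer, so it is not a root of unity. Baker's theorem gives
$$\langle Q\theta\rangle\ge(2|Q|)^{-\kappa}\qquad(Q\in\mathbb Z\setminus\{0\}).\tag{2.3}$$

Call an integer $n\ge0$ a *hit* for $\varphi\in\mathbb R/\mathbb Z$ if
$$0<\tan\pi(n\theta-\varphi)<\frac1{R(n+1)}.$$
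Since $y_n/x_n=\tan\pi(n\theta-\varphi(z))$, we have $u_n<0$ if and only if $n$ is a hit for $\varphi(z)$.

The first lemma controls the hits in one dyadic range. Its second case is needed because the partial quotients of $\theta$ are not known to be small.

**Lemma 2.5.** *Let $R\ge2$ and $T\ge1$ be integers. Let $E_T$ be the set of $\varphi$ such that $\langle n\theta-\varphi\rangle\le1/(RT)$ for some integer $|n|\le T$. There is a nonnegative trigonometric polynomial $W_T$ of degree at most $RT$ such that*
$$W_T\ge1\text{ on }E_T,\qquad\widehat W_T(0)\le25/R,\qquad|W_T|_1\le25R.$$

*Proof.* Let $K(x)=x^{-2}\sin^2(\pi x/2)$. Then $K\ge0$ everywhere, and $K\ge1$ on $[-1,1]$. Its Fourier transform is
$$\widehat K(\xi)=\tfrac{\pi^2}{2}\max(0,1-2|\xi|)\le5 .$$
Let $\mathcal P$ be the set of $(Q,P)\in\mathbb Z^2$ with $|Q|\le RT/2$ and $|Q\theta-P|\le1/(2T)$.

**Case I:** $\#\mathcal P\le R^2$. Put
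$$W_T(\varphi)=\sum_{n,m\in\mathbb Z}K(n/T)\,K\big(RT(n\theta-\varphi-m)\big).$$
This function is nonnegative, and is at least $1$ on $E_T$. Poisson summation in $m$ and then in $n$ gives
$$W_T(\varphi)=\frac1R\sum_{(Q,P)\in\mathcal P}\widehat K\Big(\frac Q{RT}\Big)\,\widehat K\big(T(Q\theta-P)\big)\,e(-Q\varphi).$$
The only element of $\mathcal P$ with $Q=0$ is $(0,0)$. The stated bounds follow.

**Case II:** $\#\mathcal P>R^2$. In the coordinates $(Q,Q\theta-P)$, cut the rectangle defining $\mathcal P$ into $R\times R$ equal cells. Two points lie in one cell. Their difference $(Q,P)\ne(0,0)$ satisfies $|Q|\le T$ and $|Q\theta-P|\le1/(RT)$. In particular $Q\ne0$.

If $\varphi\in E_T$, with $n$ as in the definition of $E_T$, then
$$\langle Q\varphi\rangle\le|Q|\langle n\theta-\varphi\rangle+|n|\langle Q\theta\rangle\le2/R.$$
So we may take
$$W_T(\varphi)=\sum_{m\in\mathbb Z}K\big(R(Q\varphi-m)/2\big)=\frac2R\sum_{|a|\le R/4}\widehat K(2a/R)\,e(aQ\varphi).$$
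Its degree is at most $RT/4$, its mean is at most $10/R$, and $|W_T|_1\le10$. ∎

The second lemma constructs the certificate described in the introduction.

**Lemma 2.6.** *Let $M\ge1$ be an integer and $R=100M$. There is a real trigonometric polynomial $G$ with*
$$\deg G\le e^{CM},\qquad\widehat G(0)\ge\tfrac12,\qquad|G|_1\le CM^6,$$
*such that every $\varphi$ with $G(\varphi)>0$ has a hit, but has no hit $n$ with $n+1<2^M$.*

*Proof.* **Step 1: excluding early hits.** Put $W=\sum_{j=1}^MW_{2^j}$ and $D=R2^M$. Then
$$W\ge0,\qquad\deg W\le D,\qquad\widehat W(0)\le\tfrac14,\qquad|W|_1\le R^2.$$
Suppose that $n$ is a hit for $\varphi$ and $n+1<2^M$. Choose $T=2^j$, with $1\le j\le M$, such that $T/2\le n+1<T$. Then
$$\langle n\theta-\varphi\rangle<\frac1{\pi R(n+1)}<\frac1{RT},$$
so $W(\varphi)\ge1$. Thus $W(\varphi)<1$ excludes all such hits.

**Step 2: forcing a hit.** Put $A=4(16R)^2$ and $N_0=2A(2D)^\kappa$. Choose consecutive convergents $p/q$ and $p'/q'$ of $\theta$ with $q\le N_0<q'$. Write
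$$N=q',\qquad\eta=q\theta-p,\qquad\eta'=q'\theta-p'.$$
Then $|\eta|,|\eta'|\le1/N$ and $q\eta'-q'\eta=\pm1$. By (2.3), $N\le(2N_0)^\kappa\le e^{CM}$.

The linear map $\Psi(x,y)=(\eta x-qy,\ \eta'x-q'y)$ has determinant $\pm1$, and
$$\Psi(n,\ n\theta-m-\varphi)=(q\varphi,\,q'\varphi)+(qm-pn,\ q'm-p'n).$$
As $(n,m)$ runs over $\mathbb Z^2$, so does the last vector. Put $(\beta,\beta')=\Psi\big(N,\frac1{16RN}\big)$ and
$$U(\varphi)=(16R)^2\big(\sin^2\pi(q\varphi-\beta)+\sin^2\pi(q'\varphi-\beta')\big).$$

Suppose that $U(\varphi)<1$. Since $|\sin\pi x|\ge2\langle x\rangle$, both $\langle q\varphi-\beta\rangle$ and $\langle q'\varphi-\beta'\rangle$ are less than $1/(32R)$. Hence there are integers $n,m$ such that, with $\delta=n\theta-m-\varphi$,
$$\Psi\Big(n-N,\ \delta-\frac1{16RN}\Big)=(s,s'),\qquad|s|,|s'|<\frac1{32R}.$$
Inverting $\Psi$ gives
$$|n-N|=|q's-qs'|<\frac N{16R},\qquad\Big|\delta-\frac1{16RN}\Big|=|\eta's-\eta s'|<\frac1{16RN}.$$
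So $1\le n+1\le2N$ and $0<\delta<1/(4R(n+1))$. As $\tan\pi\delta\le4\delta$ on $[0,\frac14]$, the integer $n$ is a hit.

**Step 3: combining the two conditions.** Let
$$\Phi(x)=\frac1A\Big(\frac{\sin\pi Ax}{\sin\pi x}\Big)^2$$
be the Fejér kernel. It has degree $A-1$ and mean $1$, and $|\Phi|_1=A$. The mean of $\Phi(x)\sin^2\pi x$ is $1/(2A)$. Define
$$V(\varphi)=\Phi(q\varphi-\beta)\,\Phi(q'\varphi-\beta'),\qquad G=V\cdot(1-U-W).$$
All of $U,V,W$ are nonnegative. So $G(\varphi)>0$ implies $U(\varphi)<1$ and $W(\varphi)<1$, and Steps 1 and 2 apply. Moreover,
$$\deg G\le2AN+D\le e^{CM},\qquad|G|_1\le A^2\big(1+2(16R)^2+R^2\big)\le CM^6.$$

It remains to compute the mean. Both $V$ and $VU$ are trigonometric polynomials in the two variables $q\varphi$ and $q'\varphi$, of degree at most $A$ in each. As such, their constant terms are $1$ and $(16R)^2/A=\frac14$.

Let $Q=aq+a'q'$, where $|a|,|a'|\le A$ and $(a,a')\ne(0,0)$. Then $Q\ne0$, because $\gcd(q,q')=1$ and $q'>A$. Also
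$$\langle Q\theta\rangle\le2A/N<(2D)^{-\kappa},$$
so $|Q|>D$ by (2.3). Thus no such frequency contributes to the mean of $V$, $VU$ or $VW$. We obtain $\widehat G(0)=1-\frac14-\widehat W(0)\ge\frac12$. ∎

**Proof of Theorem 2.1.** Fix $C_0$ such that $\deg G\le e^{C_0M}$ and $|G|_1\le C_0M^6$. It suffices to find a random nonzero Gaussian integer $z$, obeying the required size bound, such that
$$\big|\mathbb E\,e(Q\varphi(z))\big|\le\frac1{4C_0M^6}\qquad\text{for all }0<|Q|\le e^{C_0M}.\tag{2.4}$$
Indeed, (2.4) gives $\mathbb E\,G(\varphi(z))\ge\frac14$. Some value of $z$ then has $G(\varphi(z))>0$, and Lemma 2.6 applies.

**The unconditional bound.** Let
$$X=\big\lceil\exp\big(C_1M^{2/3}(\log M)^{1/3}\big)\big\rceil,\qquad Y=X^6,$$
where $C_1$ is a large constant. For $1\le k\le Y$, let $z_k$ be a Gaussian integer nearest to $Ye^{\pi ik/Y}$. Then $\langle\varphi(z_k)-k/Y\rangle\le1/Y$.

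Choose integers $k\in[1,Y]$ and $x\in(X,2X]$ uniformly and independently, and put $z=z_k(x+i)$. Then $|z|\le CX^7$, as required. The expectation in (2.4) is the product of
$$\frac1Y\sum_{k=1}^Ye(Q\varphi(z_k))\qquad\text{and}\qquad\frac1X\sum_{X<x\le2X}e(f(x)),\qquad f(x)=\frac Q\pi\operatorname{Im}\log(x+i).$$
Both factors have modulus at most $1$.

If $0<|Q|\le X^5$, then $\sum_ke(Qk/Y)=0$. So the first factor has modulus at most $2\pi|Q|/Y\le2\pi/X$, which suffices for large $M$.

If $X^5<|Q|\le e^{C_0M}$, put $F=|Q|/X\ge X^4$. We have
$$\frac{x^j}{j!}|f^{(j)}(x)|=\frac{|Q|}{\pi j}\,(1+x^{-2})^{-j/2}\,\big|\sin\big(j\arctan(1/x)\big)\big|.$$
For $1\le j\le X\le x\le2X$, the argument of the sine lies in $(0,1]$, and the right side lies between $F/20$ and $F$. For large $M$, Vinogradov's estimate therefore applies with $\alpha=20$. It bounds the second factor by
$$C\exp\big(-2^{-18}C_1^3C_0^{-2}\log M\big).$$
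This gives (2.4) once $C_1$ is large enough.

**The bound under GRH.** Let $X=C_1M^{16}$. Choose a prime ideal $\mathfrak p$ of norm at most $X$, with probability proportional to $\log N\mathfrak p$. Let $z$ be one of its four generators, chosen uniformly. Then $|z|^2\le X$ and $e(Q\varphi(z))=(z/\bar z)^Q$.

Replacing $z$ by $iz$ changes the sign of $z/\bar z$, so the expectation vanishes for odd $Q$. For $Q=\pm2k$ we use 2.4. The total weight $\sum_{N\mathfrak p\le X}\log N\mathfrak p$ is at least $cX$ by the prime ideal theorem. So the expectation has modulus at most $CX^{-1/2}(M+\log X)^2$. This gives (2.4) if $C_1$, and then $M$, are large enough. ∎

To pass to matrices we use the following formula, which is essentially [6, Corollary 2.5] and [12, Corollary 1.4].

**Lemma 2.7.** *Let $S_2$ have rank one, and put $a_n=\operatorname{tr}(S_1^nS_2)$. Then*
$$\rho(\boldsymbol S)=\max\Big\{\rho(S_1),\ \sup_{n\ge0}|a_n|^{1/(n+1)}\Big\}.$$
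*If $\rho(\boldsymbol S)=\rho(S_1)$, then $\ell(\boldsymbol S)=1$. Otherwise the supremum is attained, and $\ell(\boldsymbol S)=n+1$ for the least $n$ attaining it.*

*Proof.* Write $S_2=vw^{\mathsf T}$, so that $a_n=w^{\mathsf T}S_1^nv$. A product containing $S_2$ is a cyclic permutation of some $S_1^{n_1}S_2\cdots S_1^{n_r}S_2$. Its spectral radius is $\prod_j|a_{n_j}|$, and its length is $\sum_j(n_j+1)$. Its normalized spectral radius is thus a weighted geometric mean of the numbers $|a_{n_j}|^{1/(n_j+1)}$. Finally, $\limsup_n|a_n|^{1/(n+1)}\le\rho(S_1)$. All assertions follow. ∎

**Proof of Theorem 1.2.** Take $M,R,z$ as in Theorem 2.1, and put
$$a_n=6^{n+1}-\frac{u_n}{2R|z|^2},\qquad S_2=(a_0,\dots,a_6)^{\mathsf T}\,(1,0,\dots,0).\tag{2.5}$$
The sequence $(a_n)$ satisfies the recurrence with characteristic polynomial $(\lambda-6)\chi(\lambda)$. We use the form of the companion matrix $S_1$ that sends $(a_n,\dots,a_{n+6})^{\mathsf T}$ to $(a_{n+1},\dots,a_{n+7})^{\mathsf T}$. Then $\operatorname{tr}(S_1^nS_2)=a_n$ and $\rho(S_1)=6$.

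By (2.2), $0\le a_n\le2\cdot6^{n+1}$ and $a_0>0$. So $S_2$ has rank one and height at most $4\cdot6^7R|z|^2$. Moreover, $|a_n|>6^{n+1}$ if and only if $u_n<0$. Lemma 2.7 gives
$$\rho(\boldsymbol S)>6\qquad\text{and}\qquad\ell(\boldsymbol S)\ge2^M.$$

Given a large $H$, take $M=\lfloor c(\log H)^{3/2}(\log\log H)^{-1/2}\rfloor$, or $M=\lfloor cH^{1/17}\rfloor$ under GRH. If $c$ is small, then $4\cdot6^7R|z|^2\le H$. Both bounds follow. ∎

For these pairs, the value $\rho(\boldsymbol S)$ also has very large algebraic degree.

**Corollary 2.8.** *Let $\boldsymbol S$ be one of the pairs just constructed, with $H$ large, and put $\ell=\ell(\boldsymbol S)$. Then*
$$0<\rho(\boldsymbol S)-6\le(5/6)^{\ell-1},$$
*and $\rho(\boldsymbol S)$ has degree at least $\ell/12$ over $\mathbb Q$.*

*Proof.* Write $\rho=\rho(\boldsymbol S)$. Completing the square in (2.1) gives $-u_n\le x_n^2/(4R(n+1))$. Hence
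$$\frac{a_n}{6^{n+1}}-1\le\frac{(5/6)^n}{48(n+1)}.\tag{2.6}$$
Since $1<\rho/6\le(\rho/6)^\ell=a_{\ell-1}/6^\ell$, the first assertion follows.

Let $g\le\ell$ be the degree of $\rho$. All its conjugates have modulus $\rho$, so $\rho^g$ is rational. From $(\rho^g)^\ell=a_{\ell-1}^g$, the denominator of $\rho^g$ is at most that of $a_{\ell-1}$, and so at most $H$. Therefore
$$H^{-1}\le\rho^g-6^g\le g7^{g-1}(5/6)^{\ell-1}\le8^g(5/6)^{\ell-1}.$$
Since $\log H=o(\ell)$ and $\log(6/5)/\log8>1/12$, we get $g\ge\ell/12$. ∎

## 3. A polynomial bound for a pair of $d\times d$ matrices

Call an eigenvalue *defective* if it has a Jordan block of size at least $2$. We say that $S_1$ is *resonant* if it has defective eigenvalues $\lambda,\mu$ with
$$0<|\lambda|=|\mu|<\rho(S_1),$$
such that $\lambda/|\lambda|$ is a root of unity and $\mu/|\mu|$ is not. The matrix of Theorem 1.2 is resonant, with $\lambda=5$ and $\mu=3+4i$.

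A real resonant matrix has the three distinct defective eigenvalues $\lambda,\mu,\bar\mu$, and another eigenvalue of larger modulus. So it has dimension at least $7$ and is not diagonalizable. Theorem 1.3 is therefore a special case of the following.

**Theorem 3.1.** *If $S_1\in\mathbb Q^{d\times d}$ is not resonant, there is $C=C(S_1)$ such that $\Lambda(S_1,H)\le H^C$ for all $H\ge2$.*

We need one more known result. The absolute values $|\cdot|_v$ of a number field are normalized so that the product formula holds.

**Evertse's theorem 3.2** ([7, Theorem 2]). *Let $\Sigma$ be a finite set of places of a number field $\mathbb K$, containing the infinite places. Let $\varnothing\ne\Sigma'\subset\Sigma$, $p\ge1$ and $\varepsilon>0$. There is $c>0$ such that, for all algebraic integers $x_1,\dots,x_p\in\mathbb K$ with no vanishing nonempty subsum,*
$$\Big(\prod_{i=1}^p\prod_{v\in\Sigma}|x_i|_v\Big)\prod_{v\in\Sigma'}|x_1+\dots+x_p|_v\ \ge\ c\,B^{-\varepsilon}\prod_{v\in\Sigma'}\max_i|x_i|_v .$$
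*Here $B$ is the largest modulus of a conjugate of one of the $x_i$.*

Fix $\vartheta\in\mathbb R^k$ as in Baker's theorem; we allow $k=0$. Fix also a finite sum
$$F_Z(x)=\sum_\nu c_\nu(Z)\,e(\nu\cdot x)\qquad(x\in\mathbb R^k/\mathbb Z^k,\ Z\in\mathbb R^{d\times d}).$$
We assume that it is real-valued, and that each $c_\nu$ is an affine function of $Z$ with algebraic coefficients. Constants in the next lemma depend only on these data.

**Lemma 3.3.** *Let $Z$ be a rational matrix of height at most $H$, where $H\ge2$, and put $F=F_Z$.*

1. *If $\min F\ne0$, then $|\min F|\ge H^{-C}$.*
2. *If $\min F<0$, then for every $T\ge H^{C_1}$ there is an integer $t\in(T,2T]$ with $F(t\vartheta)\le-H^{-C_2}$.*
3. *If $F\not\equiv0$ and $\varepsilon>0$, then $|F(t\vartheta)|\ge e^{-\varepsilon t}$ for all integers $t\ge C_\varepsilon\log H$.*

*Proof.* (1) By the Tarski–Seidenberg theorem, the graph of $Z\mapsto\min F_Z$ is described by sign conditions on finitely many polynomials in $\mathbb Z[Z,y]$. For the given $Z$, the fibre of this graph is the single point $y=\min F$. So one of the polynomials vanishes there without vanishing identically in $y$. Clearing denominators, we see that $\min F$ is a root of a nonzero integer polynomial with coefficients at most $H^C$ in modulus. Cauchy's bound for roots gives the claim.

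(2) By Baker's theorem,
$$\Big|\sum_{T<t\le2T}e(t\,\nu\cdot\vartheta)\Big|\le(2|\nu|)^\kappa\qquad(\nu\ne0).$$
The Erdős–Turán–Koksma inequality then shows that the points $t\vartheta$, for $T<t\le2T$, are $CT^{-c}$-dense in the torus. The function $F$ has Lipschitz constant at most $CH$. Now apply (1).

(3) Write $F(t\vartheta)=\sum_ic_i\gamma_i^t$ with all $c_i\ne0$. The $\gamma_i$ have modulus $1$, and no ratio of two of them is a root of unity. All these numbers lie in a fixed number field $\mathbb K\subset\mathbb C$.

Choose positive integers $\Delta\le H^C$ and $g\le C$ such that all $\Delta c_i$ and $g\gamma_i$ are algebraic integers. Fix $\Sigma$ so that all $g\gamma_i$ are $\Sigma$-units. The numbers $x_i=\Delta c_i(g\gamma_i)^t$ satisfy
$$\prod_{v\in\Sigma}|x_i|_v\le H^C,\qquad B\le H^Ce^{Ct}.$$
For $i\ne j$, the ratio $\gamma_i/\gamma_j$ has positive logarithmic Weil height. Hence
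$$\prod_{v\in\Sigma}\max(|x_i|_v,|x_j|_v)\ge\prod_{\text{all }v}\max(|x_i|_v,|x_j|_v)\ge H^{-C}e^{ct}.\tag{3.1}$$

Suppose that some subsum vanishes, and let $x_1+\dots+x_p=0$ be a minimal one. If $p=2$, the middle term of (3.1) equals $1$, so $t\le C\log H$. If $p\ge3$, apply Evertse's theorem to $x_1,\dots,x_{p-1}$, with $\Sigma'=\Sigma$ and a small exponent. Its left side is at most $H^C$. By (3.1), its right side is at least $H^{-C}e^{ct/2}$. Again $t\le C\log H$.

For larger $t$, no subsum vanishes. Apply Evertse's theorem to all the $x_i$, with $\Sigma'$ consisting of the place given by $\mathbb K\subset\mathbb C$. With a sufficiently small exponent it yields
$$\Big|\sum_ix_i\Big|\ge H^{-C_\varepsilon}e^{-\varepsilon t/2}|x_1|.$$
Divide by $\Delta g^t$, and use Liouville's inequality $|c_1|\ge H^{-C}$. This proves (3), after enlarging $C_\varepsilon$. ∎

**Proof of Theorem 3.1.** Constants now depend only on $S_1$. Let $S_2$ have rank one and height at most $H$. Put $a_n=\operatorname{tr}(S_1^nS_2)$ and $\rho_1=\rho(S_1)$.

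If $\rho_1=0$, then $a_n=0$ for $n\ge d$, and $\ell(\boldsymbol S)\le d$. Otherwise put
$$b_n=\frac{a_n}{\rho_1^{\,n+1}},\qquad h(n)=\frac{\log|b_n|}{n+1}.$$
By Lemma 2.7, we may assume that $|b_n|>1$ for some $n$, and it suffices to bound a maximizer $n^*$ of $h$.

For $n\ge d$ we have $a_n=\sum_\lambda p_\lambda(n)\lambda^n$, summed over the nonzero eigenvalues of $S_1$. The coefficients of the polynomials $p_\lambda$ are fixed linear forms in the entries of $S_2$, with algebraic coefficients. The polynomial $p_\lambda$ is constant unless $\lambda$ is defective.

Let $\Gamma$ be the group generated by the numbers $\lambda/|\lambda|$, and let $m$ be the order of its torsion subgroup. Then $\Gamma^m$ is free abelian, with a basis $e(\vartheta_1),\dots,e(\vartheta_k)$. For each $s\in\{d,\dots,d+m-1\}$ we obtain an expansion
$$b_{mt+s}=\sum_{r,j}r^t\,t^j\,F_{r,j}(t\vartheta)\qquad(t\ge0).\tag{3.2}$$
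Here $r$ runs over the numbers $(|\lambda|/\rho_1)^m\in(0,1]$. The functions $\pm F_{r,j}$ and $1\pm F_{1,0}$ are of the kind treated in Lemma 3.3. An eigenvalue $\lambda$ contributes to the frequency $\nu=0$ exactly when $\lambda/|\lambda|$ is a root of unity.

Consider one of the sequences $w_t=1\pm b_{mt+s}$, expanded as in (3.2). If the expansion is not zero, choose its nonzero term with the largest $r$, and then with the largest $j$. Call this the leading term. For $t\ge1$ we then have
$$w_t=r^tt^j\big(F(t\vartheta)+E_t\big),\qquad F\not\equiv0,\qquad|E_t|\le CH/t.\tag{3.3}$$
If $j=0$, the error satisfies the stronger bound $|E_t|\le CHe^{-ct}$.

**Case I:** for some $s$, either $F_{1,j}\not\equiv0$ for some $j\ge1$, or $\max|F_{1,0}|>1$. For one choice of sign, the leading term then has $r=1$ and $\min F<0$. Apply Lemma 3.3(2), taking for $T$ a power of $H$ large enough to absorb the error in (3.3). We find $n\le H^C$ with $|b_n|\ge1+H^{-C}$. Thus $h(n^*)\ge H^{-C}$.

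On the other hand, $|b_n|\le CH(n+1)^d$ for all $n$. It follows that $n^*\le H^C$.

**Case II:** Case I does not hold. Then (3.2) gives
$$|b_n|\le1+CHe^{-cn}\qquad(n\ge0).\tag{3.4}$$
Let $n_0$ be the least index with $|b_{n_0}|>1$. We claim that $n_0\le H^C$. We may assume that $n_0\ge d$. Write $n_0=mt_0+s$, and choose the sign so that $w_{t_0}<0$. Then $t_0$ is the first index at which $w_t$ is negative. There are three possibilities for the leading term in (3.3).

- If $\min F<0$, Lemma 3.3(2) gives a negative $w_t$ with $t\le H^C$.
- If $\min F>0$, Lemma 3.3(1) gives $w_t>0$ for all $t\ge H^C$.
- If $\min F=0$, then $F$ is nonconstant and has positive mean. So it involves both the zero frequency and a nonzero one. If $j\ge1$, then $r<1$ since we are in Case II, and $S_1$ would be resonant. Hence $j=0$. As $F\ge0$, Lemma 3.3(3) and the stronger error bound give $w_t>0$ for all $t\ge C\log H$.

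In each situation $t_0\le H^C$, which proves the claim.

The number $|b_{n_0}|-1$ is a nonzero element of $\mathbb Q(\rho_1)$, of logarithmic height at most $C(n_0+\log H)$. By Liouville's inequality and (3.4),
$$e^{-C(n_0+\log H)}\le h(n_0)\le h(n^*)\le CHe^{-cn^*}.$$
Hence $n^*\le C(n_0+\log H)$, which is bounded by a power of $H$. ∎

For linear recurrences, the threshold occurs at order $6$.

**Corollary 3.4.** *Fix a linear recurrence with integer coefficients. Consider its solutions that have integer initial values of modulus at most $H$, where $H\ge2$, and at least one negative term.*

1. *If the order is at most $5$, the first negative term has index at most $H^C$, where $C$ depends only on the recurrence.*
2. *For the recurrence of order $6$ with characteristic polynomial $\chi$, and all large $H$, this index can exceed $\exp\big(c(\log H)^{3/2}(\log\log H)^{-1/2}\big)$. Under GRH it can exceed $\exp(cH^{1/17})$.*

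*Proof.* Part 2 follows from Theorem 2.1 and (2.2).

For part 1, let $\psi$ be the characteristic polynomial, and fix an integer $\beta$ larger than the moduli of its roots. There is an integer $C_0$ such that every solution under consideration has $|u_n|<C_0H\beta^{n+1}$. We may take $H$ to be an integer. Let $S_1$ be the companion matrix of $(\lambda-\beta)\psi(\lambda)$, and form $S_2$ from $a_n=\beta^{n+1}-u_n/(C_0H)$ as in (2.5). By Lemma 2.7, the first negative term has index less than $\ell(\boldsymbol S)$. The dimension is at most $6$, so Theorem 1.3 applies. ∎

## 4. Illustrative examples

**Example 1** (after [6, Example 5]). For an integer $H\ge2$, let
$$S_1=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad S_2=\begin{bmatrix}1&-H\\1/H&-1\end{bmatrix}.$$
Here $a_n=n/H$, which exceeds $1$ exactly when $n>H$. By Lemma 2.7, $\Lambda(S_1,H)>H$. So the power of $H$ in Theorem 1.3 cannot be replaced by $H^{o(1)}$, even for $d=2$.

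**Example 2.** Let $S_1$ be as in Theorem 1.2, and take $R=z=1$ in (2.1). Then
$$u_0,\dots,u_7=0,\ 0,\ 36,\ 462,\ 3048,\ 11644,\ 18700,\ -1334.$$
The nonzero column of the matrix $S_2$ in (2.5) is
$$(6,\ 36,\ 198,\ 1065,\ 6252,\ 40834,\ 270586)^{\mathsf T},$$
and $a_7=6^8+667$. Both $u_8$ and $u_9$ are positive. By (2.6), $a_n/6^{n+1}<a_7/6^8$ for all $n\ge10$. Hence
$$\rho(\boldsymbol S)=\sqrt[8]{1680283}\approx6.0003,$$
and a shortest optimal product is $S_1^7S_2$.

**Example 3.** The lower bounds of Theorem 1.2 also hold for pairs with positive entries. Let $B$ be the companion matrix of $\chi$. Let $P$ be a rational $7\times7$ matrix whose first column is $(1,\dots,1)^{\mathsf T}$ and whose other columns form a basis of the sum-zero hyperplane. The first row of $P^{-1}$ is then $\frac17(1,\dots,1)$. With $\mathbf u=(u_0,\dots,u_5)^{\mathsf T}/(R|z|^2)$, put
$$S_1=P\begin{bmatrix}\beta&0\\0&B\end{bmatrix}P^{-1},\qquad S_2=P\begin{bmatrix}\beta\\-\delta\mathbf u\end{bmatrix}\begin{bmatrix}1&\delta&0&\cdots&0\end{bmatrix}P^{-1}.$$
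The vector $\mathbf u$ is bounded, by (2.2). So both matrices are positive for a fixed large integer $\beta$ and a fixed small rational $\delta>0$. We have
$$a_n=\beta^{n+1}-\frac{\delta^2u_n}{R|z|^2},$$
and $S_2$ has height $O(R|z|^2)$. The proof of Theorem 1.2 now applies with $\beta$ in place of $6$.

## 5. Concluding remarks

For a fixed rational $S_1$, the finite-step realizability theorem of [6] holds with a number of steps polynomial in the height of $S_2$ whenever $d\le6$. It does not in any dimension $d\ge7$. Both statements are unconditional.

Three questions remain open.

- The bound $\exp(cH^{1/17})$ is proved only under GRH. The hypothesis enters only through (2.4). Any unconditional construction satisfying (2.4) with $|z|\le M^{O(1)}$ would give a bound of the form $\exp(H^c)$.
- We prove no upper bound on $\Lambda(S_1,H)$ for the matrix of Theorem 1.2. A computable one would decide positivity for all integer solutions of the recurrence with characteristic polynomial $\chi$, and so would meet the Diophantine obstacle found in [13].
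- Our proof does not make the exponent in Theorem 1.3 effective, because Evertse's theorem is ineffective. In particular, it gives no bound that is uniform in $S_1$.
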